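# Learning the Prior over a Small Pool of Experts from Past Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line prediction when the good expert is redrawn about $k$ times, at random moments, from an unknown prior supported on $m$ of the $n$ experts. The Mixing Algorithm of Bousquet and Warmuth uses an average of its own past posteriors in place of this prior. We ask whether it thereby learns the prior, and we show that it does, however hard the experts are to tell apart. With geometric mixing, its expected log loss exceeds that of the Bayes predictor who knows the prior by $O(m\ln n+\sqrt{km\ln n})$, so the excess per shift tends to zero. For a uniform prior on the pool, the best excess of any mixing scheme is $\Theta(\sqrt{km\ln(n/m)})$. We then give a polynomial time algorithm with excess $O(n+n\ln(1+k/n))$. For unrestricted priors and $k\ge 2n$, this is optimal among all algorithms up to a constant factor. Both upper bounds extend to mixable losses and to outcomes that no expert generates.

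**Keywords:** On-line learning, shifting experts, long-term memory, empirical Bayes, universal portfolios.

## 1. Introduction

In prediction with expert advice, a master algorithm combines the predictions of $n$ experts in each of $T$ trials. It keeps one weight per expert and revises the weights after every outcome. When the good expert changes over time, the Fixed-Share Algorithm of Herbster and Warmuth (1998) returns a small fraction of the weight to a start vector in each trial. This vector acts as a prior on the next good expert.

Bousquet and Warmuth (2002) treated the case of $k$ shifts within an unknown pool of $m$ experts. Their Mixing Algorithm replaces the start vector by a mixture of past posteriors. Koolen et al. (2012) and Robinson and Herbster (2021) sharpened their bounds. For $m\ll k$ the leading terms of the regret are $m\ln n+k\ln m+2k\ln(T/k)$.

All of these bounds measure the master against the code length of a partition. They do not tell us whether the mixture of past posteriors ever becomes the right prior. Suppose that the good expert really is drawn from a fixed distribution $\pi$ on the pool. **Does mixing past posteriors learn to predict as well as a master that was told $\pi$?**

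There is reason for doubt. As Bousquet and Warmuth note in their Appendix A, an exact Bayesian calculation would revise each old posterior in the light of later outcomes, and their algorithm never does so. Each stored posterior was also computed from an earlier and incorrect prior, so errors could sustain themselves. Their experiments, on the other hand, show an expert being learned gradually from sections that are individually too short to identify it.

We answer the question in terms of the *excess*, the expected loss beyond that of the informed master. The earlier bounds leave an excess at least proportional to $k$. We show that geometric mixing has excess of order $\sqrt k$ and that no mixing scheme does better. For distinct constant experts, the plain average of the past posteriors converges to $\pi$ almost surely. Finally, a new algorithm reaches the optimal order $\ln k$ in polynomial time. To our knowledge, no polynomial time algorithm was known to have excess $o(k)$ for arbitrary experts.

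The main idea is to use the true posterior of the hidden expert as the comparison vector. Joint convexity of the relative entropy then leaves one term per trial, and these terms form a portfolio selection problem.

The closest earlier work concerns mixtures without persistence, where the expert is redrawn in every trial. Averaging posteriors is then the recursion of Smith and Makov (1978) and Newton (2002). Martin and Ghosh (2008) and Tokdar et al. (2009) proved it consistent, using the relative entropy to $\pi$ as a potential. Orseau et al. (2017) analyzed it under the name Soft-Bayes, and our Theorem 5 extends the form of their bound. For such mixtures, logarithmic regret is due to Cover (1991), and Kalai and Vempala (2002) attained it in polynomial time.

With persistence, the model is a hidden Markov model and its log likelihood need not be concave in $\pi$. Spectral methods for hidden Markov models require rank conditions (Hsu et al., 2012), and unrestricted models can encode noisy parity (Mossel and Roch, 2006). The stochastic bounds of Zheng et al. (2019) for long-term memory require a gap between the experts. Our loss bounds need neither a rank condition nor a gap.

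Section 2 sets up the model and Section 3 gives the algorithms. Section 4 proves the upper bounds and states the lower bounds. Section 5 treats two side questions, and Section 6 lists what remains open.

## 2. Preliminaries

Let $n\ge2$, let $\mathcal P_n$ be the probability simplex, and let $\mathbf 1$ be the all-ones vector. Products, quotients and logarithms of vectors are componentwise, and $u\cdot w$ is the inner product. For $u\in\mathcal P_n$ and any non-negative $w$, normalized or not, let
$$\Delta(u,w)=\sum_{i:\,u_i>0}u_i\ln\frac{u_i}{w_i}.$$
This function is jointly convex, and $\Delta(u,w)\ge-\ln\sum_iw_i$.

In trial $t$ the master holds weights $v_t\in\mathcal P_n$, receives the experts' predictions $x_t$, and predicts $\hat y_t=\mathtt{pred}(v_t,x_t)$. The outcome $y_t$ determines losses $L_{t,i},L_{t,A}\in[0,\infty]$ for the experts and the master. We assume $(c,1/c)$-realizability (see Vovk, 1998):
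$$L_{t,A}\le-c\ln\sum_j v_{t,j}e^{-L_{t,j}/c}.$$
This holds for the square loss, and for the log loss with $c=1$ and $\mathtt{pred}(v,x)=v\cdot x$. Define
$$\rho_{t,i}=\frac{e^{-L_{t,i}/c}}{\sum_jv_{t,j}e^{-L_{t,j}/c}},\qquad \dot v_t=v_t\rho_t .$$
The vector $\dot v_t$ is the master's posterior. We have $v_t\cdot\rho_t=1$, and $L_{t,A}-L_{t,i}\le c\ln\rho_{t,i}$ whenever $L_{t,i}$ is finite.

**Definition 1** *Let $0<\alpha\le1$ and $\pi\in\mathcal P_n$. An $(\alpha,\pi)$-source is a joint distribution of hidden experts $i_t$ and data $z_t=(x_t,y_t)$ such that $i_1\sim\pi$, $\mathbb E L_{t,i_t}<\infty$, and*
$$P(i_{t+1}=i\mid i_1,\dots,i_t,z_1,\dots,z_t)=(1-\alpha)[i_t=i]+\alpha\pi_i .$$
*The pool is the support of $\pi$. We write $m$ for its size and put $k=\alpha T$.*

Only the shifts are modeled. The data may depend in any way on the past and on the current hidden expert.

Let $u_t$ be the distribution of $i_t$ given $z_1,\dots,z_{t-1}$, and let $\dot u_t$ be its distribution given $z_1,\dots,z_t$. Write $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$. Then
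$$u_1=\pi,\qquad \mathbb E_t\dot u_t=u_t,\qquad u_{t+1}=(1-\alpha)\dot u_t+\alpha\pi. \tag{1}$$
The information that the trials reveal about their hidden experts is
$$I_T=\sum_{t=1}^T\mathbb E\,\Delta(\dot u_t,u_t)=\sum_{t=1}^TI(i_t;z_t\mid z_1,\dots,z_{t-1}).$$
By the chain rule, $I_T$ is at most the entropy of the hidden sequence. Hence
$$I_T\le k\ln\frac{eT}{k}+(k+1)\ln m. \tag{2}$$
It can be much smaller when the experts are hard to distinguish.

**Definition 2** *The excess of a master on a source is*
$$\mathrm{Ex}_T=\frac1c\sum_{t=1}^T\mathbb E\,(L_{t,A}-L_{t,i_t})-I_T .$$

To interpret this quantity, call a source *Bayesian* if the following conditions hold. The loss is the log loss on a finite alphabet. The distributions $x_{t,i}$ are functions of the earlier outcomes. Given those outcomes and $i_1,\dots,i_t$, the outcome $y_t$ is drawn from $x_{t,i_t}$.

For a Bayesian source the optimal prediction is $u_t\cdot x_t$. By (1), this is the prediction of Fixed-Share with start vector $\pi$, which we call the *oracle*. Its expected regret against the hidden sequence is exactly $I_T$. The excess is therefore the expected loss beyond that of the oracle:
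$$\mathrm{Ex}_T=\sum_{t=1}^T\mathbb E\,\Delta(u_t\cdot x_t,\hat y_t). \tag{3}$$

For every source, conditioning $\ln\rho_{t,i_t}$ on $z_1,\dots,z_t$ gives
$$\mathrm{Ex}_T\le\sum_{t=1}^T\mathbb EX_t,\qquad\text{where } X_t=\mathbb E_t\big[\dot u_t\cdot\ln\rho_t-\Delta(\dot u_t,u_t)\big]. \tag{4}$$
For Bayesian sources, Bayes' rule shows that $X_t=\Delta(u_t\cdot x_t,v_t\cdot x_t)\ge0$.

In our upper bounds each $v_t$ is bounded below by a non-random positive number. Since also $\ln\rho_{t,i}\ge-L_{t,i}/c$, all expectations in their proofs are finite.

## 3. The Algorithms

The Mixing Algorithm starts from $v_1=\dot v_0=\frac1n\mathbf1$ and sets
$$v_{t+1}=\sum_{q=0}^t\beta_{t+1}(q)\,\dot v_q .$$
A *mixing scheme* is a choice of the probability vectors $\beta_{t+1}$, made before seeing the data. Our upper bounds concern schemes that keep a running average $r_t$ of the past posteriors:
$$v_{t+1}=(1-\alpha)\dot v_t+\alpha r_t,\qquad r_{t+1}=(1-\theta_t)r_t+\theta_t\dot v_t, \tag{5}$$
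where $r_1=\frac1n\mathbf 1$ and $0<\theta_t<1$.

The choice $\theta_t=1/(t+1)$ is the *Uniform Past* scheme of Bousquet and Warmuth. A constant $\theta_t=\theta$ gives the *Geometric Past* scheme of Robinson and Herbster (2021), who related it to the algorithm of Koolen et al. (2012). Both take time $O(n)$ per trial.

Our new algorithm (Figure 1) forms its weights as the product of a short-term memory $a_t$ and a long-term memory $p_t$. A product of this kind also appears in Zheng et al. (2019). Here $a_{t,i}$ is a discounted change detection statistic, in the manner of Shiryaev (1963), which tests expert $i$ against the master. The vector $p_t$ is Cover's universal portfolio with a reduced learning rate, and the detection statistics serve as its returns.

> **Parameter:** $0<\alpha\le1$. Put $\gamma=\alpha/18$.
>
> **Initialization:** $a_1=\mathbf 1$, and $f_1(w)=1$ for all $w\in\mathcal P_n$.
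>
> **FOR** $t=1$ **TO** $T$ **DO**
>
> - **Prediction:** With $dw$ the uniform probability measure on $\mathcal P_n$, compute
> $$Z_t=\int f_t(w)\,dw,\qquad p_t=\frac1{Z_t}\int w f_t(w)\,dw,\qquad v_t=\frac{p_ta_t}{p_t\cdot a_t},$$
> and predict $\mathtt{pred}(v_t,x_t)$.
> - **Loss Update:** $h_t=a_t\rho_t$.
> - **Share Update:** $a_{t+1}=(1-\alpha)h_t+\alpha\mathbf 1$.
> - **Portfolio Update:** $f_{t+1}(w)=f_t(w)\,(w\cdot h_t)^\gamma$.

Figure 1: The Portfolio Share Algorithm

Every $f_t$ is log-concave. We use this both in the loss bound and in the computation of the integrals.

## 4. Analysis of the Algorithms

All our upper bounds start from the same inequality for a single trial.

**Lemma 3** *Let $a_t$ be any vector that is determined by $z_1,\dots,z_{t-1}$ and lies between two positive constants. Put $h_t=a_t\rho_t$ and $a_t^+=(1-\alpha)h_t+\alpha\mathbf 1$. Then*
$$X_t\le\Delta(u_t,\pi a_t)-\mathbb E_t\big[\Delta(u_{t+1},\pi a_t^+)+\alpha\,\Delta(\dot u_t,\pi h_t)\big].$$

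**Proof** Expanding the logarithms gives
$$\dot u_t\cdot\ln\rho_t-\Delta(\dot u_t,u_t)=\sum_i\dot u_{t,i}\ln\frac{u_{t,i}}{\pi_ia_{t,i}}-\Delta(\dot u_t,\pi h_t).$$
Since $\mathbb E_t\dot u_t=u_t$, we get $X_t=\Delta(u_t,\pi a_t)-\mathbb E_t\Delta(\dot u_t,\pi h_t)$. By (1) and joint convexity,
$$\Delta(u_{t+1},\pi a_t^+)\le(1-\alpha)\Delta(\dot u_t,\pi h_t)+\alpha\Delta(\pi,\pi). \tag{6}$$
The last term is zero, and the lemma follows. ■

### 4.1 Running Averages of Past Posteriors

For the schemes (5) we use the potential
$$\Psi_t=\Delta\Big(u_t,\frac{\pi v_t}{r_t}\Big)+\sum_{i\in\text{pool}}\ln\frac{e}{m\,r_{t,i}} .$$

**Lemma 4** *We have $\Psi_1=m\ln\frac{en}m$ and $\Psi_t\ge0$. Moreover,*
$$X_t\le\mathbb E_t\Big[\Psi_t-\Psi_{t+1}+\frac\alpha{\theta_t}\big(\Delta(\pi,r_t)-\Delta(\pi,r_{t+1})\big)\Big]+m\ln\frac1{1-\theta_t}.$$

**Proof** Write $B_t=\Delta(u_t,\pi v_t/r_t)$. Then $B_1=0$, which gives $\Psi_1$. Also
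$$B_t=\Delta(u_t,v_t)+\sum_iu_{t,i}\ln\frac{r_{t,i}}{\pi_i}\ge\min_{i\in\text{pool}}\ln r_{t,i}.$$
This cancels one term $\ln(1/r_{t,i})$ of $\Psi_t$. By convexity the other $m-1$ such terms sum to at least $(m-1)\ln(m-1)$. Thus
$$\Psi_t\ge m-m\ln m+(m-1)\ln(m-1)\ge m-1-\ln m\ge0.$$

Now apply Lemma 3 with $a_t=v_t/r_t$, so that $h_t=\dot v_t/r_t$ and $a_t^+=v_{t+1}/r_t$. With $\ell=\ln(r_{t+1}/r_t)$, it reads
$$X_t\le\mathbb E_t\big[B_t-B_{t+1}+u_{t+1}\cdot\ell-\alpha\Delta(\dot u_t,\pi h_t)\big]. \tag{7}$$
Put $s=\theta_t/(1-\theta_t)$ and $g_i=\ln(1+sh_{t,i})\ge0$. By (5), $\ell_i=g_i-\ln(1+s)$.

Fix $i$ with $\dot u_{t,i}>0$ and let $w=s\dot u_{t,i}/\pi_i$. Concavity of the logarithm gives
$$g_i\ge\ln(1+w)+\frac w{1+w}\ln\frac{sh_{t,i}}w .$$
Multiply by $(1+w)\pi_i/s$ and use $(1+w)\ln(1+w)\ge w$. The result is
$$\dot u_{t,i}\ln\frac{\pi_ih_{t,i}}{\dot u_{t,i}}\le\Big(\frac{\pi_i}s+\dot u_{t,i}\Big)g_i-\dot u_{t,i},$$
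which also holds when $\dot u_{t,i}=0$. Summing over $i$ and using $\ln(1+s)\le s$, we obtain
$$-\Delta(\dot u_t,\pi h_t)\le\frac{\pi\cdot\ell}s+\dot u_t\cdot g .$$
Together with (1), $\ell\le g$ and $1+1/s=1/\theta_t$, this yields
$$u_{t+1}\cdot\ell-\alpha\Delta(\dot u_t,\pi h_t)\le\frac\alpha{\theta_t}\,\pi\cdot\ell+\dot u_t\cdot g .$$
Here $\pi\cdot\ell=\Delta(\pi,r_t)-\Delta(\pi,r_{t+1})$. As in Orseau et al. (2017), we bound the last term by a sum that telescopes:
$$\dot u_t\cdot g\le\sum_{i\in\text{pool}}g_i=\sum_{i\in\text{pool}}\ell_i+m\ln\frac1{1-\theta_t}.$$
Substituting into (7) completes the proof. ■

**Bound for the Geometric Past scheme.** Note that $\Delta(\pi,\frac1n\mathbf 1)$ is at most $\ln n$, and that it equals $\ln\frac nm$ when $\pi$ is uniform on the pool.

**Theorem 5** *Consider any $(\alpha,\pi)$-source and any $D>0$ with $\Delta(\pi,\frac1n\mathbf 1)\le D$. The Geometric Past scheme with $\frac\theta{1-\theta}=\sqrt{\frac{\alpha D}{mT}}$ satisfies*
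$$\mathrm{Ex}_T\le m\ln\frac{en}m+\alpha D+2\sqrt{kmD}.$$

**Proof** Let $s=\theta/(1-\theta)$. Sum Lemma 4 over the trials and use (4). This gives
$$\mathrm{Ex}_T\le m\ln\frac{en}m+\alpha D\Big(1+\frac1s\Big)+mTs.$$
Now insert the value of $s$. ■

By (2), the expected regret against the hidden sequence contains the term $ck\ln(T/k)$ only once. Thus, when the shifts are random, the algorithm does not incur the second payment for the boundaries that appears in its worst-case bound.

**Convergence of the Uniform Past scheme.** The plain average needs no tuning beyond $\alpha$, and it recovers the prior itself.

**Theorem 6** *Run the Uniform Past scheme on an infinite Bayesian $(\alpha,\pi)$-source.*

*(a) We have $\mathrm{Ex}_T/T\to0$, and $\Delta(\pi,r_t)$ converges almost surely.*

*(b) Suppose that $\alpha<1$ and that the experts predict with fixed, pairwise distinct, strictly positive distributions. Then $r_t\to\pi$ almost surely.*

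**Proof** Here $\theta_t\ln\frac1{1-\theta_t}\le\frac1t-\frac1{t+1}$. Multiply Lemma 4 by $\theta_t$, and use $\theta_{t+1}\le\theta_t$ and $\Psi_{t+1}\ge0$. It follows that
$$\theta_t\Psi_t+\alpha\Delta(\pi,r_t)+\frac mt+\sum_{q<t}\theta_qX_q$$
is a supermartingale. All four terms are non-negative, so it converges almost surely, and
$$\sum_t\theta_t\,\mathbb EX_t<\infty. \tag{8}$$
Kronecker's lemma now gives $\mathrm{Ex}_T/T\to0$.

Since $r_{t,i}\ge\frac1{nt}$ and $v_{t,i}\ge\frac\alpha{nt}$, we have $\Psi_t=O(\ln t)$ and hence $\theta_t\Psi_t\to0$. The fourth term converges by (8), so $\Delta(\pi,r_t)$ converges as well. Part (b) is proved in Appendix A. ■

Part (b) does not require linearly independent experts. It applies, for example, to any number of coins with distinct biases in $(0,1)$.

### 4.2 The Portfolio Share Algorithm

In Figure 1 we have $a_{t+1}=a_t^+$, so Lemma 3 telescopes directly.

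**Corollary 7** *Let $a_t$ and $h_t$ be updated as in Figure 1, whatever rule is used to choose $v_t$. Then*
$$\mathrm{Ex}_T\le\mathbb E\Big[\ln(\pi\cdot a_{T+1})+\alpha\sum_{t=1}^T\ln(\pi\cdot h_t)\Big].$$

**Proof** Sum Lemma 3 over the trials. Then use $\Delta(u_1,\pi a_1)=0$ and $-\Delta(u,w)\le\ln\sum_iw_i$. ■

The right side is concave in $\pi$, and the sum is the log wealth of the portfolio $\pi$ on the returns $h_t$. A portfolio algorithm keeps this close to its own log wealth. What remains is to show that its own wealth does not grow. Growth can come only from the movement of $p_t$, and the next lemma pays for that movement with the slack in Jensen's inequality.

We use three known facts about log-concave distributions.

- **(F1)** A linear image of a log-concave distribution is log-concave, possibly a point mass (Prékopa, 1973).
- **(F2)** If $Y\ge0$ is log-concave, then $(\mathbb EY^s/\Gamma(1+s))^{1/s}$ is non-increasing in $s>0$ (Barlow et al., 1963).
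- **(F3)** If $Y$ is log-concave with variance $\sigma^2$, then $\mathbb E(Y-\mathbb EY)^3\le2\sigma^3$ (Bubeck and Eldan, 2015, Lemma 2).

**Lemma 8** *Let $Y\ge0$ be log-concave with mean one, and let $0<\gamma\le\frac12$. Put $d=-\ln\mathbb EY^\gamma$ and $\kappa=\mathbb EY^{1+\gamma}/\mathbb EY^\gamma$. Then*
$$0\le\ln\kappa\le\min\{2\gamma,\,9d\}.$$

**Proof** The function $\varphi(s)=\ln\mathbb EY^s$ is convex and vanishes at $0$ and $1$. So $\ln\kappa=\varphi(1+\gamma)+d$ is a sum of two non-negative terms. With $\sigma^2$ the variance of $Y$, convexity also gives
$$\varphi(1+\gamma)\le\gamma\varphi(2)\le\gamma\sigma^2.$$
By (F2), $\sigma^2\le1$ and $\mathbb EY^\gamma\ge\Gamma(1+\gamma)\ge e^{-\gamma}$. Hence $\ln\kappa\le2\gamma$.

Let $H=\mathbb E(\sqrt Y-1)^2=2(1-\mathbb E\sqrt Y)$. By convexity, $d\ge-2\gamma\varphi(\frac12)\ge\gamma H$. The Cauchy–Schwarz inequality, the bound $(\sqrt Y+1)^2\le4+2(Y-1)$, and (F3) give
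$$\sigma^4\le H\;\mathbb E\big[(Y-1)^2(\sqrt Y+1)^2\big]\le H(4\sigma^2+4\sigma^3)\le8H\sigma^2 .$$
Therefore $\varphi(1+\gamma)\le8\gamma H\le8d$. ■

**Theorem 9** *On every $(\alpha,\pi)$-source, the Portfolio Share Algorithm satisfies*
$$\mathrm{Ex}_T\le18\,n\ln\Big(1+\frac kn\Big)+20\,n .$$
*The same bound holds for a randomized implementation whose running time is polynomial in $n$, $T$ and $1/\alpha$.*

**Proof** To cover the implementation, we allow $v_t$ to be formed from any $\tilde p_t$ with $e^{-\varepsilon}p_t\le\tilde p_t\le e^\varepsilon p_t$, where $\varepsilon=\alpha/(10T)$. We bound the bracket in Corollary 7 on every data sequence.

From $v_t\cdot\rho_t=1$ we get $\tilde p_t\cdot h_t=\tilde p_t\cdot a_t$, and so
$$p_t\cdot h_t\le e^{2\varepsilon}\,p_t\cdot a_t. \tag{9}$$
Draw $w$ from the density $f_t/Z_t$. By (F1), Lemma 8 applies to $Y=(w\cdot h_t)/(p_t\cdot h_t)$. Call the resulting quantities $d_t$ and $\kappa_t$. By their definitions,
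$$\ln\frac{Z_{t+1}}{Z_t}=\gamma\ln(p_t\cdot h_t)-d_t,\qquad p_{t+1}\cdot h_t=\kappa_t\,p_t\cdot h_t. \tag{10}$$

*An upper bound on $Z_{T+1}$.* Define $b_0=0$ and $b_t=(1-\frac\alpha2)b_{t-1}+\ln\kappa_t+2\varepsilon$. Lemma 8 gives
$$0\le b_t\le\frac2\alpha(2\gamma+2\varepsilon)\le\frac29+\frac25<\ln2 .$$
We claim that
$$\ln(p_{t+1}\cdot a_{t+1})\le\Big(1-\frac\alpha2\Big)b_t. \tag{11}$$
This holds for $t=0$. If it holds for $t-1$, then (9) and (10) give
$$p_t\cdot h_t\le p_{t+1}\cdot h_t\le e^{b_t}, \tag{12}$$
so $p_{t+1}\cdot a_{t+1}\le\alpha+(1-\alpha)e^{b_t}$. The function $\ln(\alpha+(1-\alpha)e^b)$ vanishes at $b=0$ and has derivative at most $1-\frac\alpha2$ on $[0,\ln2]$. This proves (11).

Summing the recursion for $b_t$ and using $\ln\kappa_t\le9d_t$ gives $\sum_tb_t\le\frac2\alpha(9\sum_td_t+2\varepsilon T)$. By (10), (12) and $\gamma=\alpha/18$, the terms $d_t$ cancel:
$$\ln Z_{T+1}\le\gamma\sum_tb_t-\sum_td_t\le\frac{4\varepsilon T}{18}\le\frac{0.4}{18}.$$

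*A lower bound on $Z_{T+1}$.* We use the shrinking argument of Blum and Kalai (1999). Let $s=n/(n+\gamma T)$. The set $(1-s)\pi+s\mathcal P_n$ has measure $s^{n-1}$. On this set, $f_{T+1}\ge(1-s)^{\gamma T}f_{T+1}(\pi)\ge e^{-n}f_{T+1}(\pi)$. Consequently
$$\alpha\sum_t\ln(\pi\cdot h_t)=18\ln f_{T+1}(\pi)\le0.4+18n+18(n-1)\ln\Big(1+\frac{\gamma T}n\Big). \tag{13}$$

*The final term.* On the positive orthant, $f=f_{T+1}$ is homogeneous of degree $\gamma T$ and non-decreasing in each coordinate. Let $\xi$ have independent standard exponential coordinates. Their sum has a Gamma distribution and is independent of $\xi/\sum_j\xi_j$, which is uniform on $\mathcal P_n$. It follows that
$$(n+\gamma T)\,p_{T+1,i}=\frac{\mathbb E[\xi_if(\xi)]}{\mathbb Ef(\xi)}\ge1, \tag{14}$$
because two non-decreasing functions of $\xi_i$ have non-negative covariance. With (11) this gives $\pi\cdot a_{T+1}\le2(n+\gamma T)$.

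Add the logarithm of this bound to (13), and use $\gamma T\le k$ and $0.4+\ln(2n)\le n$. The bracket in Corollary 7 is at most $18n\ln(1+k/n)+19n$. Appendix B computes $\tilde p_t$ in polynomial time and shows that failures of the computation add at most $1$ to the excess. ■

### 4.3 Optimality of the Bounds

Both lower bounds are proved in Appendix C. They use Bayesian sources, on alphabets of at most $m$ and $n$ letters respectively. Below, $c_0>0$ is an absolute constant.

**Theorem 10** *Let $m\ge4$ be even, let $n\ge4m$ be a multiple of $m$, and let $k=\alpha T\ge2m\ln\frac nm$. For every mixing scheme there is a Bayesian $(\alpha,\pi)$-source, with $\pi$ uniform on $m$ experts, on which the Mixing Algorithm has*
$$\mathrm{Ex}_T\ge c_0\sqrt{km\ln\frac nm}.$$

The scheme may depend on $n$, $m$, $T$ and $\alpha$, and it need not have the form (5). In this range Theorem 5 is therefore tight in all parameters.

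The obstacle is a conflict between two kinds of data. When posteriors are sharp, the coefficients must be spread out in order to average away their noise. When posteriors are blurred, evidence must be compounded along long chains of past posteriors. Spread-out coefficients do not permit such chains.

**Theorem 11** *Let $n\ge4$ and $k=\alpha T\ge2n$. For every master algorithm there is a Bayesian $(\alpha,\pi)$-source on which $\mathrm{Ex}_T\ge c_0\,n\ln(1+k/n)$.*

Thus Theorem 9 is optimal up to a constant factor when $\pi$ is unrestricted.

## 5. Additional Observations

### 5.1 The Decaying Past Scheme

The main scheme of Bousquet and Warmuth has $\beta_{t+1}(t)=1-\alpha$ and $\beta_{t+1}(q)=\alpha/((t-q)H_t)$ for $q<t$, where $H_t\le\ln(et)$ is the harmonic number. Its worst-case bound is close to that of the Geometric Past scheme, yet its excess can be almost linear.

Take two experts that always predict $+1$ and $-1$ with certainty, and let $\pi$ be uniform. Then
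$$v_{t+1,1}-u_{t+1,1}=\frac\alpha{2H_t}\sum_{q=1}^{t-1}\frac{y_q}{t-q}.$$
The outcomes are non-negatively correlated, so for $t\ge2$ the sum has second moment at least one. By (3) and Pinsker's inequality,
$$\mathrm{Ex}_T\ge\frac{\alpha^2(T-2)}{2\ln^2(eT)}.$$

### 5.2 An Unknown Shifting Rate

Suppose that an algorithm uses $\hat\alpha$ in place of $\alpha$. By the log-sum inequality, (6) acquires one more term, the binary relative entropy between $\alpha$ and $\hat\alpha$. This term is at most $(\alpha-\hat\alpha)^2/(\hat\alpha(1-\hat\alpha))$. It is added once per trial in Lemma 4 and Corollary 7, whose proofs are otherwise unchanged.

The point $\hat\alpha$ of $\{\frac1{T+1},\dots,\frac T{T+1}\}$ nearest to $\alpha$ makes the new term at most $1/T$. It also satisfies $\alpha\le2\hat\alpha$ and $\hat\alpha T\le k+1$. We can therefore run one copy for each grid point and combine the copies as static experts. Theorems 5 and 9 then hold without knowledge of $\alpha$, up to constant factors, with $k+1$ in place of $k$ and an additional term $1+\ln T$.

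## 6. Conclusion

When the shifts are random, mixing past posteriors learns the prior, and its excess per shift vanishes. Geometric mixing does this at the best rate available to any mixing scheme. Replacing the running average by a universal portfolio gives the optimal logarithmic rate in polynomial time.

These results use the assumption that the hidden expert is redrawn at a constant rate. They give no new bound for adversarial partitions, and we do not know whether they extend to rates that depend on the expert.

A gap also remains for small pools. On a Bayesian source with $\pi$ uniform on the pool, running the oracle for every candidate pool gives excess at most $\ln\binom nm$, but this is inefficient. In polynomial time we reach the smaller of the bounds of Theorems 5 and 9. Assos et al. (2026) prove a conditional computational barrier for small pools in online convex optimization, and it would be interesting to know whether there is one here.

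## Appendix A: Proof of Theorem 6(b)

Write $x^{(i)}$ for the fixed distribution of expert $i$. Let $P_{w,p}$ be the law of the outcomes when the first expert is drawn from $w$ and all redraws use $p$.

Put $R_{t,j}=\sum_{q=t}^{t+j}\mathbb E_tX_q$. By the chain rule, this is the relative entropy between the distributions that the oracle and the algorithm assign to the next $j+1$ outcomes. Since $\theta_t\le(j+1)\theta_q$ for $t\le q\le t+j$, (8) shows that $\sum_t\theta_tR_{t,j}$ has finite expectation. As $\sum_t\theta_t=\infty$, almost surely $\liminf_tR_{t,j}=0$ for every $j$.

Fix an outcome sequence with this property on which $\Delta(\pi,r_t)$ converges. Choose $t_j\to\infty$ with $R_{t_j,j}\le1/j$. By compactness we may pass to a subsequence along which $(u_{t_j},v_{t_j},r_{t_j})$ tends to some $(u,v,r)$.

The updates are continuous because the $x^{(i)}$ are strictly positive. Each coordinate of $r_t$ moves by at most $1/t$ per trial. Hence, on any fixed number of next outcomes, the oracle's distribution tends to $P_{u,\pi}$ and the algorithm's tends to $P_{v,r}$. Pinsker's inequality gives $P_{u,\pi}=P_{v,r}$. Discarding the first $q$ outcomes and letting $q\to\infty$ yields $P_{\pi,\pi}=P_{r,r}$.

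For a word $y_1\cdots y_j$, define
$$\mu_p(y_1\cdots y_j)=\sum_ip_i\prod_{l=1}^jx^{(i)}(y_l).$$
Sum over the positions of the redraws. This expresses $P_{p,p}(y_1\cdots y_j)$ as $(1-\alpha)^{j-1}\mu_p(y_1\cdots y_j)$ plus a fixed polynomial in the values of $\mu_p$ on shorter words. Since $\alpha<1$, induction on $j$ gives $\mu_r=\mu_\pi$.

Thus $\sum_i(r_i-\pi_i)F(x^{(i)})=0$ for every polynomial $F$. The points $x^{(i)}$ are distinct, so interpolation gives $r=\pi$. The convergent sequence $\Delta(\pi,r_t)$ therefore has a subsequence tending to zero, and $r_t\to\pi$. ■

## Appendix B: Computing the Portfolio

We count operations on real numbers and use the following result (Applegate and Kannan, 1991; see also Lovász and Vempala, 2006). Let $F$ be log-concave on a regular simplex of dimension $n-1$ and bounded diameter, and let $\ln F$ be $\Lambda$-Lipschitz. Then $\int F$ can be computed within a factor $e^{\pm\varepsilon}$, with probability $1-\delta$, using a number of evaluations and operations polynomial in $n$, $\Lambda$, $1/\varepsilon$ and $\ln(1/\delta)$.

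Each $p_{t,i}$ is the ratio of the integrals of $w_if_t(w)$ and $f_t(w)$. Both functions are log-concave, coordinatewise non-decreasing, and homogeneous of degree at most $T+1$.

Let $\zeta=\varepsilon/(8(n+T))$ and integrate only over $(1-\zeta)\mathcal P_n+\frac\zeta n\mathbf 1$. This retains at least a fraction $(1-\zeta)^{n+T}\ge e^{-\varepsilon/4}$ of each integral. On the smaller simplex, the partial derivatives of the logarithms lie in $[0,(T+1)n/\zeta]$. Integrating to accuracy $e^{\pm\varepsilon/4}$ therefore gives the required $\tilde p_t$ in polynomial time.

Clip each $\tilde p_{t,i}$ to $[\frac1{n+T},1]$. The argument for (14) shows that $p_{t,i}$ lies in this interval, so clipping preserves accuracy. Even if an integration fails, the identity $\tilde p_t\cdot h_t=\tilde p_t\cdot a_t$ gives $\sum_ih_{t,i}\le(n+T)\sum_ia_{t,i}$. By induction, both $\sum_ih_{t,i}$ and $\sum_ia_{t+1,i}$ are at most $(n+T)^{t+1}$.

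The bracket in Corollary 7 is thus always at most $(T+1)^2\ln(n+T)$. Choose the total failure probability to be the reciprocal of this number. The algorithm's coins are independent of the source, so Corollary 7 applies conditionally on them. Failures then add at most $1$ to the excess. ■

## Appendix C: Proofs of the Lower Bounds

**A family of sources.** Split the experts into $M\ge2$ groups, each of mass $1/M$ under $\pi$. Call a trial *active* if its index is a multiple of $\lceil1/\alpha\rceil$, and number the active trials $s=1,\dots,K$. Under the hypotheses of either theorem we will have $K\ge k/4\ge M$. In inactive trials, all experts put probability one on the same letter.

In active trial $s$ the outcome is a pair $(J_s,\sigma_s)\in\{1,\dots,M\}\times\{0,1\}$. Every expert predicts its own group as $J_s$ with certainty. The experts of group $J_{s-1}$ predict that $\sigma_s$ is a fair bit. Every other expert $i$ gives $\sigma_s=1$ a fixed probability $\xi_i$. Call trial $s$ *live* if $s=1$ or $J_s\ne J_{s-1}$.

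The law of $J=(J_1,\dots,J_K)$ depends neither on $\xi$ nor on how $\pi$ is spread within the groups. Distinct live trials use distinct draws from $\pi$. Hence, given $J$, all the bits are independent, and the live bits of group $j$ have mean
$$\bar\xi_j=M\sum_{i\in\text{group }j}\pi_i\xi_i .$$

We may assume that the master never gives probability zero to a possible outcome, since its excess would otherwise be infinite. Let $\hat\xi_s$ be its conditional probability of $\sigma_s=1$ given $J_s$. By (3), the chain rule and Pinsker's inequality,
$$\mathrm{Ex}_T\ge2\,\mathbb E\sum_{s\text{ live}}(\hat\xi_s-\bar\xi_{J_s})^2. \tag{15}$$

Let $K_j$ count the live trials of group $j$. Given the past, an active trial is counted in $K_j$ with probability at most $1/M$. A redraw occurs between consecutive active trials with probability at least $1-1/e$, so the unconditional probability is at least $(1-\frac1e)(1-\frac1M)\frac1M$. Comparison with a binomial variable gives
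$$0.3\,\frac KM\le\mathbb EK_j\le\frac KM,\qquad\mathbb EK_j^2\le2\Big(\frac KM\Big)^2. \tag{16}$$

**Proof of Theorem 10.** Use $M=m/2$ groups of size $2n/m$, with two pool experts in each. Put $D=\ln\frac nm$ and $R=\sqrt{KD/M}$. Since $K\ge MD$, we have $R\ge D\ge\ln4$. Also $MR\ge\sqrt{kmD/8}$, so it suffices to find a source with excess $\Omega(MR)$.

*Reduction to one group.* In inactive trials $\dot v_t=v_t$. By substitution, the weight vector of an active trial is a fixed convex combination of the start vector and the posteriors of earlier active trials. The posterior of active trial $q$ is supported on group $J_q$.

Restrict the weight vector of active trial $s$ to group $J_s$ and normalize it. The normalizing constant depends only on $J$. If the trial is not live, this normalized vector equals the posterior, so we can substitute for those posteriors too.

Now fix $J$ and a group $j$, and renumber the live trials of that group as $1,\dots,K_j$. Their normalized weight vectors $w_s$ and posteriors $\dot w_s$ satisfy
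$$w_s=b_{s0}\,w_0+\sum_{q=1}^{s-1}b_{sq}\,\dot w_q, \tag{17}$$
where $w_0$ is uniform on the group. The coefficients are non-negative and sum to one. They depend on $J$ and the scheme, but not on $\xi$ or on the bits. Put
$$\delta_s=\sum_{q=1}^{s-1}b_{sq}^2,\qquad S_j=\sum_{s=1}^{K_j}\delta_s .$$

*The sharp source.* Give half of each group $\xi_i=1$ and the other half $\xi_i=0$, with one pool expert in each half. Then $\bar\xi_j=\frac12$, and (17) gives
$$\hat\xi_s-\tfrac12=\sum_{q\ge1}b_{sq}\big(\sigma_q-\tfrac12\big).$$
By (15) the excess is at least $\frac12\mathbb E\sum_jS_j$. If this exceeds $MR$ we are done, so assume that $\mathbb E\sum_jS_j\le2MR$.

Call group $j$ *bad* if $S_j>200R$ or $K_j>100K/M$, and *good* otherwise. This depends only on $J$. By Markov's inequality, the expected number of bad groups is at most $M/50$. By Cauchy–Schwarz and (16), the expected number of live trials in bad groups is at most
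$$\sqrt{2K^2/M}\;\sqrt{M/50}=K/5 .$$
So the good groups contain at least $K/10$ live trials in expectation.

*A bound on compounding.* Define $g_s=b_{s0}+2\sum_{q=1}^{s-1}b_{sq}g_q$. By Cauchy–Schwarz,
$$g_s^2\le2+8\delta_s\sum_{q=1}^{s-1}g_q^2 .$$
Thus $Q_s=\sum_{q=1}^sg_q^2$ satisfies $Q_s\le2+(1+8\delta_s)Q_{s-1}$, which implies $Q_s\le2s\,e^{8S_j}$. In a good group $K_j\le100R^2$, and so
$$\ln g_s\le800R+\tfrac12\ln(200R^2)\le803R. \tag{18}$$

*The blurred source.* Let $\chi=D/(1606R)\le1$ and $\epsilon=\sqrt{\chi/32}<\frac14$. Give the pool experts $\xi_i=\frac12+\epsilon$ and all other experts $\xi_i=\frac12-\epsilon$.

Let $\omega_s$ be the total weight of the two pool experts in $w_s$. Then $\bar\xi_j-\hat\xi_s=2\epsilon(1-\omega_s)$ and $\hat\xi_s\in[\frac14,\frac34]$. Given $J$ and the earlier bits, Bayes' rule shows that the weight of these two experts in $\dot w_s$ has mean
$$\omega_s\Big(1+\frac{(\bar\xi_j-\hat\xi_s)^2}{\hat\xi_s(1-\hat\xi_s)}\Big)\le\omega_s(1+22\epsilon^2)\le2^\chi\omega_s .$$

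We claim that $\mathbb E[\omega_s\mid J]\le\frac mn\,g_s^\chi$. Indeed, by induction, (17) and the concavity of $x^\chi$,
$$\mathbb E[\omega_s\mid J]\le\frac mn\Big(b_{s0}+\sum_{q=1}^{s-1}b_{sq}(2g_q)^\chi\Big)\le\frac mn\,g_s^\chi .$$
In a good group, (18) makes this at most $e^{-D/2}\le\frac12$. By Jensen's inequality, each live trial of a good group then contributes at least $2\epsilon^2$ to (15). Hence
$$\mathrm{Ex}_T\ge\frac{\epsilon^2K}5=\frac{KD}{160\cdot1606\,R}=\frac{MR}{160\cdot1606}.$$
■

**Proof of Theorem 11.** This is the usual redundancy argument for Bernoulli parameters, applied to the live trials. Use $M=\lfloor n/2\rfloor$ groups, each with one expert having $\xi_i=1$ and one having $\xi_i=0$. A leftover expert joins any group and gets mass zero. Choose $\pi$ at random so that the $\bar\xi_j$ are independent and uniform on $[0,1]$.

Condition on $J$, which is independent of $\pi$. Only the live bits of group $j$ carry information about $\bar\xi_j$. After $l$ of them, the expected posterior variance of $\bar\xi_j$ is $\frac1{6(l+2)}$. By (15), the excess averaged over $\pi$ is at least
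$$\frac13\sum_j\mathbb E\sum_{l=0}^{K_j-1}\frac1{l+2}\ge\frac13\sum_j\mathbb E\ln\Big(1+\frac{K_j}2\Big).$$
By (16) and the Paley–Zygmund inequality, $K_j\ge0.15\,K/M$ with probability at least $1/100$. Since $K/M\ge k/(2n)$, the average excess is $\Omega(n\ln(1+k/n))$. Some $\pi$ attains at least this average. ■
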